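\documentclass[]{article}

\usepackage{amssymb,amsmath}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\qm}{q_{\rm max}}

\title{A Short Proof of the Recovery Guarantee for\\ One-Step Quantized Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Nabaee and Labeau on the number of packets needed to recover sparse messages in one-step Quantized Network Coding (QNC).
We replace their median-of-means decoder by an average over the packets that contain the desired message.
The decoding error is then a sum with independent random signs, and one application of Hoeffding's inequality controls it.
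The original constant is retained.
As in the original proof, the main argument treats the noise as bounded and independent of the coding signs.
We also cover dependent noise, when it is bounded and the target error is at least twice the rescaled noise level, or when the messages are uniformly distributed and each node forwards at most one packet.
The last case is the scenario in which the theorem was stated.
Finally, we deduce the bound on the total network load under the same assumptions.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

In this paper, we revisit the gathering of $n$ correlated real messages at one node of a random network.
In one-step Quantized Network Coding (QNC) \cite{onestep}, each node adds up its own message and those of its neighbors with random signs, and $m$ of these sums are delivered to a decoder.
The main theorem of Nabaee and Labeau \cite[Theorem~5.1]{source} specifies how large $m$ should be to recover each message within $\epsilon$, with probability $1-n^{-\gamma}$.
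Their bounds on the network load are consequences of it.

The only proof of this theorem that we know is the one in \cite{source}, which adapts the analysis of sparse random projections by Wang, Garofalakis and Ramchandran \cite{wang}.
It imports the moments of the measurement matrix from \cite{onestep} and a fourth-moment identity from \cite{wang}.
It then splits the packets into blocks, applies Chebyshev's inequality to each block, and applies Chernoff's inequality to the median of the blocks.
The standard analysis of CountSketch \cite{countsketch} has the same two stages.
For dense matrices, Rauhut, Schnass and Vandergheynst \cite[Lemma~3.1]{rauhut} control plain correlations without a median, by using moment bounds for a second-order chaos and Bernstein's inequality.

For QNC, blocks, medians and moment computations can all be dropped, because the non-zero coding coefficients have a common magnitude.
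If a packet is divided by the coefficient of the desired message, the result is that message plus randomly signed copies of the other messages and of the noise.
We average these quotients and apply Hoeffding's inequality.
What remains is the generating function of the number of averaged packets, which is binomial for the matrix used in the proof of \cite{source}.

The ingredients are known.
The quotients are the per-row estimates of CountSketch, and averaging rows is the principle of the Count Mean Sketch \cite{apple}.
Li and Zhang \cite[Lemma~1]{lizhang} use such quotients for sparse Gaussian matrices.
Although their estimator is a minimum, they also condition on the support of a column and then evaluate a binomial generating function.
Tail bounds for randomly signed interference were applied to thresholding by Schnass and Vandergheynst \cite{schnass}.
Our contribution is the observation that this combination proves the QNC theorem with its stated constant.

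The proof in \cite{source} makes two idealizations: the matrix entries are independent, and the bounded noise is held constant while expectations over the matrix are taken.
We prove the theorem in that setting.
A few more lines cover the actual random network, and cover dependent noise in two cases, one of which is the scenario as stated in \cite{source}.

Sections~\ref{sec:Model} and~\ref{sec:QNC} set up the model and the decoder.
Section~\ref{sec:Analysis} contains the recovery theorem and the load bounds, and section~\ref{sec:Conclusion} concludes.
The recovery theorem is proved in the Appendix.

\section{Network Model and Notation}
\label{sec:Model}

The network is a directed Erd\H{o}s--R\'enyi graph on $\mathcal{V}=\{1,\ldots,n\}$, where $n\geq2$.
Its edge set $\mathcal{E}$ is a uniformly random subset, of prescribed size, of the $n(n-1)$ ordered pairs of distinct nodes.
We write
\begin{equation}\label{Eq:kappa}
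\rho=\frac{|\mathcal{E}|}{n(n-1)},\qquad
\kappa=\sqrt{\frac{2n^2}{n+|\mathcal{E}|}},\qquad\mbox{so that}\quad
\kappa^2\geq2\quad\mbox{and}\quad \rho+\frac{1-\rho}{n}=\frac{2}{\kappa^2}.
\end{equation}

Node $v$ holds a message $X_v\in[-\qm,\qm]$.
The vector $\underline{X}$ of messages is independent of the graph and of all random choices made by the nodes.
For some orthonormal matrix $\phi$, the vector $\phi^T\underline{X}$ has at most $k$ non-zero entries, each of magnitude at most $q'_{\rm max}$.
Sparsity enters only through
\begin{equation}\label{Eq:R}
\|\underline{X}\|_{\ell_2}\leq R,\qquad R=\sqrt{k}\,q'_{\rm max}.
\end{equation}

A link carries $C_0$ bits per use, and a packet has length $L$.
The quantizer step is $\Delta_Q=2\qm/\lfloor2^{LC_0}\rfloor$, and the \textit{total network load} of $m$ packets is $m\cdot L$.
Logarithms are natural.

\section{One-Step Quantized Network Coding}
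\label{sec:QNC}

Every node receives the quantized messages of its in-neighbors and forms a linear combination of these and of its own message.
The coefficients are independent and uniform on $\{-\kappa,+\kappa\}$.
Independently, and with a common probability, each node forwards its quantized combination to the decoder.
We condition on the number $m$ of forwarded packets, so that the set $F$ of forwarding nodes is a uniformly random $m$-subset of $\mathcal{V}$, independent of the graph.
The decoder knows the $m\times n$ coefficient matrix $\Psi$ and observes
\begin{equation}\label{Eq:meas}
\underline{Z}=\Psi\,\underline{X}+\underline{N},
\end{equation}
where $\underline{N}$ collects the quantization errors.
These are $\underline{Z}_{\rm tot}(t)$, $\Psi_{\rm tot}(t)$ and $\underline{N}_{\rm eff,tot}(t)$ in \cite{source}.

We allow two distributions for $\Psi$.
\begin{itemize}
\item The \textit{network matrix} is the one just described.
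If packet $i$ comes from node $w$, then $\Psi_{iv}\neq0$ exactly when $v=w$ or $(v,w)\in\mathcal{E}$.
\item The \textit{independent matrix} is its substitute in the proof of \cite{source}.
The entries are independent, lie in $\{0,\pm\kappa\}$, and have mean $0$ and variance $1$.
Thus each is non-zero with probability $1/\kappa^2$.
Here $m$ may be any positive integer.
\end{itemize}
In both cases, given the support of $\Psi$, the signs of its non-zero entries are independent and fair.

Let $I_v=\{i:\Psi_{iv}\neq0\}$ be the set of packets that contain $X_v$, and let $M_v=|I_v|$.
The \textit{averaging decoder} is
\begin{equation}\label{Eq:decoder}
\hat{X}_v=\frac{1}{M_v}\sum_{i\in I_v}\frac{Z_i}{\Psi_{iv}},
\end{equation}
with $\hat{X}_v=0$ if $M_v=0$.
If the target error $\epsilon$ exceeds $\min(R,\qm)$, the zero vector always meets the target, and the decoder outputs it instead.

\section{Distortion Analysis for the Averaging Decoder}
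\label{sec:Analysis}

We first bound the probability of a large error, and then the expected distortion.

\begin{theorem}\label{th:main}
Consider one-step QNC with either matrix of section~\ref{sec:QNC}, and let $\epsilon,\gamma>0$.
Assume any one of the following:
\begin{itemize}
\item[(a)] $|N_i|\leq\Delta_Q$ for all $i$, and the signs of $\Psi$ remain independent and fair given $\underline{X}$, $\underline{N}$ and the support of $\Psi$;
\item[(b)] $|N_i|\leq\Delta_Q$ for all $i$, and $\epsilon\geq2\Delta_Q/\kappa$;
\item[(c)] every $X_v$ is uniform on $[-\qm,\qm]$, and $m\leq n$.
\end{itemize}
If
\begin{equation}\label{Eq:cond}
m>48(1+\gamma)\,\frac{(\kappa^2-1)\,k\,q'^2_{\rm max}+\Delta_Q^2}{\epsilon^2}\,\log(n),
\end{equation}
then the decoder of section~\ref{sec:QNC} satisfies
\begin{equation}\label{Eq:goal}
\PP\Big(|X_v-\hat{X}_v|<\epsilon\ \mbox{ for all }v\in\mathcal{V}\Big)\geq1-n^{-\gamma}.
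\end{equation}
The same conclusion holds under the weaker condition
\begin{equation}\label{Eq:weak}
m\,\epsilon^2\geq6(1+\gamma)\,(4\kappa^2R^2+\Delta_Q^2)\,\log(n).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

This theorem contains Theorem~5.1 of \cite{source} both as it is stated and as it is proved there.
The stated scenario has uniform messages and at most one packet per node, so it falls under (c), whatever the noise is.
That case turns out to be degenerate, since (\ref{Eq:cond}) then forces $\epsilon>\qm$.
The substance of the theorem lies in case (a), which covers the calculation in \cite{source}: there the matrix is independent, uniformity is not used, and $\underline{X}$ and $\underline{N}$ are treated as constants with $|N_i|\leq\Delta_Q$.\footnote{In \cite{source}, this noise bound rests on the requirement that the magnitudes of the coefficients at a node sum to at most one, which is incompatible with $\kappa\geq\sqrt2$. We therefore list the bound as a hypothesis in (a) and (b). Case (c) does not use it.}

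A deterministic quantizer need not satisfy the independence in (a), which is the reason for including (b).
For general messages and general $\epsilon$, boundedness of the noise alone is not enough for any decoder.
To see this, take the complete graph, so that $\kappa^2=2$, and let $LC_0\geq1$, $\gamma=k=1$ and $\epsilon=q'_{\rm max}=\Delta_Q/\kappa$.
Let $\underline{X}=(\pm\epsilon,0,\ldots,0)$ with a fair sign, and let $\underline{N}=-\Psi\underline{X}$.
Then $|N_i|\leq\Delta_Q$ and $\underline{Z}=0$, so that $\PP(|X_1-\hat{X}_1|<\epsilon)\leq1/2$.
However, (\ref{Eq:cond}) reads $m>288\log(n)$, which holds for $m=n$ when $n$ is large.

\begin{theorem}\label{th:load}
Let $\epsilon,\gamma>0$ satisfy $\epsilon(1-n^{-\gamma})+2\qm n^{-\gamma}\leq D_0$, and assume one of (a), (b), (c).
If the total network load satisfies
\begin{equation}\label{Eq:load}
m\cdot L>48(1+\gamma)\,\frac{(\kappa^2-1)\,k\,q'^2_{\rm max}+\qm^2\,2^{2-2LC_0}}{\epsilon^2}\,L\log(n),
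\end{equation}
then the decoded values, clipped to $[-\qm,\qm]$, satisfy $\EE[|X_v-\hat{X}_v|]\leq D_0$ for every $v\in\mathcal{V}$.
\end{theorem}
\begin{proof}
Since $\lfloor y\rfloor\geq y/2$ for $y\geq1$, we have $\qm^2\,2^{2-2LC_0}\geq\Delta_Q^2/4$.
Together with $\kappa^2-1\geq\kappa^2/2$, this shows that (\ref{Eq:load}) implies (\ref{Eq:weak}), and hence (\ref{Eq:goal}).
We finish by clipping, as in \cite{source}.
Clipping does not increase the error and keeps it at most $2\qm$.
If $\epsilon\leq2\qm$, the expected error is therefore at most $\epsilon+(2\qm-\epsilon)n^{-\gamma}\leq D_0$.
If $\epsilon>2\qm$, then $D_0\geq2\qm$ and the claim is immediate.~$\blacksquare$
\end{proof}

Optimizing (\ref{Eq:load}) over the admissible $\epsilon$, $\gamma$ and $L$, with the network using the selected packet length, gives the load bound of \cite[Theorem~5.2]{source}.
The choice $\gamma=L=1$ and $\epsilon=D_0-2\qm/n$ gives \cite[Corollary~5.3]{source}.

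\begin{corollary}
Let $L=1$ and $\epsilon=D_0-2\qm/n>0$, and assume one of (a), (b), (c).
Every message is recovered with expected distortion at most $D_0$ if
\begin{equation}
m\cdot L>96\,\frac{(\kappa^2-1)\,k\,q'^2_{\rm max}+\qm^2\,2^{2-2C_0}}{(D_0-2\qm/n)^2}\,\log(n).~~\blacksquare
\end{equation}
\end{corollary}

\section{Conclusion}
\label{sec:Conclusion}

We have derived the recovery guarantee for one-step QNC, in each of the cases (a)--(c), with no blocks, medians or moment computations.
Because the argument conditions on the support of the matrix, the topology enters only through the number of packets that contain a given message.
This is why it applies to the random network as well as to the independent matrix.
The argument relies on the coefficients being symmetric and of equal magnitude, as they are in QNC.
For matrices of which only four moments are known, the median-of-means method remains the appropriate tool.

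\section*{Appendix: Proof of theorem~\ref{th:main}}

We use Hoeffding's inequality \cite[Theorem~2]{hoeffding} in the following form.
If the $\xi_j$ are independent fair signs, $\sum_jc_j^2\leq B$ and $B,\tau>0$, then
\begin{equation}\label{Eq:hoeffding}
\PP\Big(\Big|\sum_jc_j\xi_j\Big|\geq\tau\Big)\leq2e^{-\tau^2/(2B)}.
\end{equation}
Since $\kappa^2-1\geq\kappa^2/2$, condition (\ref{Eq:cond}) implies (\ref{Eq:weak}), and we assume only the latter.
We may also assume $\epsilon\leq\min(R,\qm)$, since otherwise the zero output succeeds.

\paragraph{Case (a).}
Fix $v$, and condition on $\underline{X}$, $\underline{N}$ and the support of $\Psi$.
By (\ref{Eq:meas}) and (\ref{Eq:decoder}),
\begin{equation}\label{Eq:error}
M_v(\hat{X}_v-X_v)=\sum_{i\in I_v}\Big(\frac{N_i}{\Psi_{iv}}+\sum_{u\neq v}\frac{\Psi_{iu}}{\Psi_{iv}}X_u\Big).
\end{equation}
In row $i$, keeping the sign of $\Psi_{iv}$ and multiplying all the other signs by it is a bijection of sign patterns.
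Hence the terms $\pm N_i/\kappa$ and $\pm X_u$ of (\ref{Eq:error}) carry independent fair signs.
Their squares add up to at most $M_v(R^2+\Delta_Q^2/\kappa^2)$.
By (\ref{Eq:hoeffding}) with $\tau=M_v\epsilon$, the conditional probability of $|\hat{X}_v-X_v|\geq\epsilon$ is at most
\[
2e^{-aM_v},\qquad\mbox{where}\quad a=\frac{\epsilon^2}{2(R^2+\Delta_Q^2/\kappa^2)}\leq\frac12.
\]
This bound is trivially valid when $M_v=0$.

For the independent matrix, $M_v$ is binomial and $\EE[(1-s)^{M_v}]=(1-s/\kappa^2)^m$, so that
\begin{equation}\label{Eq:count}
\EE[(1-s)^{M_v}]\leq e^{-sm/\kappa^2},\qquad 0\leq s<1.
\end{equation}
The same inequality is verified below for the network matrix.
Taking $s=1-e^{-a}\geq a-a^2/2\geq3a/4$, we obtain
\begin{equation}\label{Eq:tail}
\PP(|\hat{X}_v-X_v|\geq\epsilon)\leq2\exp\Big(-\frac{3m\epsilon^2}{8(\kappa^2R^2+\Delta_Q^2)}\Big).
\end{equation}
By (\ref{Eq:weak}), this is at most $2n^{-9(1+\gamma)/4}\leq n^{-1-\gamma}$.
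Summing over $v$ proves (\ref{Eq:goal}).

This completes the proof in the setting of the Appendix of \cite{source}.
The remaining paragraphs remove its idealizations.

\paragraph{Case (b).}
The noise shifts the average (\ref{Eq:decoder}) by at most $\Delta_Q/\kappa\leq\epsilon/2$.
An error of at least $\epsilon$ therefore requires an error of at least $\epsilon/2$ in the noiseless problem, which satisfies (a).
Applying (\ref{Eq:tail}) with $\epsilon/2$ and $0$ in place of $\epsilon$ and $\Delta_Q$ bounds its probability by $2\exp(-3m\epsilon^2/(32\kappa^2R^2))$.
By (\ref{Eq:weak}), this is again at most $2n^{-9(1+\gamma)/4}$, and we sum over $v$.

\paragraph{Case (c).}
Here $R^2\geq\EE[\|\underline{X}\|_{\ell_2}^2]=n\qm^2/3$.
Thus (\ref{Eq:weak}) and $\kappa^2\geq2$ give $n\epsilon^2\geq m\epsilon^2\geq16\,n\,\qm^2\log(2)$.
It follows that $\epsilon>\qm$, and the zero output succeeds.

\paragraph{Inequality (\ref{Eq:count}) for the network matrix.}
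Given $F$, we have $M_v=\mathbf{1}_{\{v\in F\}}+H$, where $H$ counts the edges from $v$ to the $r$ nodes of $F\setminus\{v\}$.
The variable $H$ is distributed as the sum of $r$ draws without replacement from a population of zeros and ones with mean $\rho$.
The expectation of a continuous convex function of such a sum is at most its value for draws with replacement \cite[Theorem~4]{hoeffding}.
Hence $\EE[(1-s)^H\mid F]\leq(1-\rho s)^r$.
Since $\PP(v\in F)=m/n$,
\begin{align*}
\EE[(1-s)^{M_v}]
&\leq\frac{m}{n}(1-s)(1-\rho s)^{m-1}+\Big(1-\frac{m}{n}\Big)(1-\rho s)^m\\
&=(1-\rho s)^{m-1}\Big(1-\rho s-\frac{m}{n}(1-\rho)s\Big)
\leq\exp\Big(-sm\Big(\rho+\frac{1-\rho}{n}\Big)\Big).
\end{align*}
By (\ref{Eq:kappa}), the last expression equals $e^{-2sm/\kappa^2}$, which proves (\ref{Eq:count}).~$\blacksquare$

\end{document}
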